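\documentclass[11pt]{article}
\usepackage[a4paper,hscale=0.72,vscale=0.78,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{coroll}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Contraction rates for interacting diffusions\\ beyond Markovian couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study products of diffusions of bounded dimension whose drifts have bounded Lipschitz derivatives and are dissipative at large distances. They are perturbed by an interaction that need not be a gradient and whose Lipschitz constant is small only in the Euclidean norm. We prove $L^2$ Wasserstein contractivity up to a prefactor, and log-Sobolev inequalities, with constants independent of the number $n$ of components. In general this contractivity has no counterpart for Markovian couplings. For scalar components in an even potential with a weak bounded Gaussian random interaction, we locate the threshold by the sign of a one-dimensional eigenvalue $\Lambda$. If $\Lambda<0$, some metric is strictly contracted at a rate independent of $n$. If $\Lambda>0$, then at every sufficiently small fixed interaction strength, co-adapted couplings started at distance $\sqrt n$ need exponential time to meet, and no lower semicontinuous metric is contracted faster than at an exponentially small rate. The second statement also covers soft-spin Sherrington--Kirkpatrick dynamics.
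\end{abstract}

\section{Introduction}

Consider a system of $n$ diffusions
\begin{equation}\label{sde}
dX^i_t\ =\ \bigl(b_0^i(X_t^i)+\gamma^i(X_t)\bigr)\,dt+dB^i_t,\qquad i=1,\dots,n,
\end{equation}
driven by independent Brownian motions $B^i$ in $\R^{d_i}$. Each $b_0^i$ is dissipative at large distances but may have several stable zeros, and $\gamma=(\gamma^1,\dots,\gamma^n)$ is a weak interaction. We write $b=b_0+\gamma$ for the full drift and $p_t$ for the transition kernels.

Eberle \cite[Theorem 7, Corollary 8]{E} showed by a componentwise reflection coupling that if $\gamma$ has a small Lipschitz constant for the distance $\sum_i|x^i-y^i|$, then there is a metric $d$ whose Kantorovich distance satisfies
\begin{equation}\label{strict}
W_d(\mu p_t,\nu p_t)\ \le\ e^{-ct}\,W_d(\mu,\nu)\qquad\text{for all }\mu,\nu\text{ and }t\ge0,
\end{equation}
with $c>0$ independent of $n$. The $\ell^1$ Wasserstein distance is then contracted up to a constant prefactor. This smallness condition is of Dobrushin type and ignores cancellations between interactions of different signs. For reversible spin systems, spectral gap and log-Sobolev inequalities are known under a bound on the \emph{operator norm} of the interaction \cite{BB,EKZ,AJKPV}. This raises the question whether contractivity extends equally far, and whether a better metric or coupling would prove it.

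We show that under a Euclidean Lipschitz condition on $\gamma$, the two forms of contractivity separate. Contractivity up to a prefactor persists, in $W_2$ and without reversibility. Strict contractivity (\ref{strict}) at a dimension-free rate can fail for all metrics at once, however weak the interaction is. In the following examples $d_i=1$ and $b_0^i=-U'/2$, where $U$ is even, has bounded continuous second and third derivatives, and is uniformly convex outside an interval. The matrix $J$ has independent Gaussian off-diagonal entries of order $n^{-1/2}$, possibly subject to symmetry. The statements hold for small fixed $\lambda>0$ and large $n$, with high probability over $J$.

\begin{example}[\textbf{Soft-spin Sherrington--Kirkpatrick dynamics}]
Let $\gamma(x)=\lambda Jx$, cf.\ \cite{BG}. The $\ell^1$ Lipschitz constant is of order $\lambda\sqrt n$, so \cite{E} requires $\lambda=O(n^{-1/2})$. Theorem \ref{thmW} gives $W_2$ contractivity with dimension-free constants, whether or not $J$ is symmetric. From any point with $|x|\le\sqrt n$ the process mixes in time $O(\log n)$. Now suppose that $U''=-L$ on $[-R/2,R/2]$ with $LR^2\ge8$. Then Theorem \ref{thmN} shows that the best rate in (\ref{strict}), over all lower semicontinuous metrics, is exponentially small in $n$.
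\end{example}

\begin{example}[\textbf{Random networks}]
Let $\gamma^i(x)=\lambda\tanh((Jx)_i)$, a noisy relative of the networks in \cite{SCS}. Theorem \ref{thmW} applies again. By Corollary \ref{corT}, the best rate in (\ref{strict}) is of order one if the top eigenvalue $\Lambda$ of $\frac12\partial^2-\frac12U'\partial-U''$ is negative, and exponentially small if it is positive.
\end{example}

Contractivity in $W_p$, $p>1$, without convexity has been studied in \cite{LW,M1,M2,Lu}. Monmarch\'e \cite{M2} characterizes contractivity of the synchronous coupling in dimension one by a Feynman--Kac eigenvalue, which for $p=2$ is our $\Lambda$. Lu \cite{Lu} obtains contractivity in every $W_p$ for gradient drifts that are semiconvex and dissipative beyond a distance $R$. His bounds are exponential in $R^2$, and for (\ref{sde}) this quantity is of order $n$. Log-Sobolev inequalities for non-reversible diffusions are treated in \cite{M1,MW}. To our knowledge, no dimension-free bound of either kind was available for non-gradient interactions of non-convex components that are small only in operator norm.

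Optimizing the metric recovers the spectral gap for one-dimensional diffusions \cite{CW} and for monotone chains \cite{S}. Limitations of Markovian couplings are known for certain Markov chains \cite{BK,KR}, for maximal couplings of diffusions \cite{BaK}, and for kinetic Langevin dynamics \cite{BCS}. The persistence of disagreements under particular couplings of spin glasses is known in physics as damage spreading \cite{DW,BCK}. Our result concerns all co-adapted couplings, holds arbitrarily close to a product system, and comes with a threshold.

A coupling $(X,Y)$ of two solutions of (\ref{sde}) is called \emph{co-adapted} if the two driving noises $B$ and $B'$ are Brownian motions for one filtration to which $X$ and $Y$ are adapted. This includes synchronous, reflection and componentwise couplings, their mixtures, and rules that depend on the whole past or correlate different components.

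Sections \ref{secW} and \ref{secN} contain the results. Those of Section \ref{secW} are proved in Section \ref{secPW}, and those of Section \ref{secN} in Sections \ref{secOne} and \ref{secPN}.

\section{Main results on Wasserstein contractivity}\label{secW}

\subsection{Perturbations of product models}

We assume that there are constants $k\in\mathbb N$, $L\ge1$ and $K,R>0$ such that for every $i$ we have $d_i\le k$, the derivative $\nabla b_0^i$ is bounded by $L$ and $L$-Lipschitz, and
\begin{equation}\label{diss}
(x-y)\cdot(b_0^i(x)-b_0^i(y))\ \le\ -K|x-y|^2\qquad\text{if }|x-y|\ge R.
\end{equation}
With $|\cdot|$ the Euclidean norm on the whole product space, the interaction satisfies
\begin{equation}\label{lip}
|\gamma(x)-\gamma(y)|\ \le\ \lambda\,|x-y|\qquad\text{for all }x,y.
\end{equation}

\begin{thm}[\textbf{Contractivity under Euclidean smallness}]\label{thmW}
There are constants $\lambda_0,c,A>0$, depending only on $k,L,K,R$, such that for $\lambda\le\lambda_0$, $t\ge0$, $f\in C_b^1$ and all probability measures $\mu,\nu$,
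\begin{align}
|\nabla p_tf|^2\ &\le\ A^2e^{-2ct}\,p_t|\nabla f|^2,\label{grad}\\
W_2(\mu p_t,\nu p_t)\ &\le\ Ae^{-ct}\,W_2(\mu,\nu).\label{W2}
\end{align}
\end{thm}

Unlike in \cite{E}, the constants depend on the dimension of a single component, and we make no claim that they are of optimal order in $L,K,R$.

\subsection{Consequences}

\begin{coroll}[\textbf{Log-Sobolev inequality and mixing}]\label{corL}
Under the assumptions of Theorem \ref{thmW} there is a unique stationary distribution $\pi$, and the following holds with a constant $C=C(k,L,K,R)$.
\begin{enumerate}
\item For $m=\pi$ and for $m=p_t(x,\cdot)$, with any $x$ and $t$, we have $\Ent_m(f^2)\le C\int|\nabla f|^2dm$ for all $f\in C_b^1$.
\item $d_{TV}(\nu p_t,\pi)\le Ce^{-ct}\,W_2(\nu,\pi)$ for $t\ge1$ and all $\nu$.
\item For any $x$ and $\eps\in(0,1/2)$, the function $t\mapsto d_{TV}(p_t(x,\cdot),\pi)$ passes from $1-\eps$ to $\eps$ in time at most $C\log(1/\eps)$.
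\end{enumerate}
\end{coroll}

The third assertion gives cutoff with a bounded window along any sequence of systems and starting points for which the mixing time diverges. Its derivation from the first two is due to Pedrotti and Salez \cite{PS1}; see also \cite{PS2}.

\section{Main results on co-adapted couplings}\label{secN}

\subsection{A threshold for strict contractivity}

In this section $d_i=1$ and $b_0^i=-U'/2$. We assume that $U\in C^3(\R)$ is even, that $U''$ and $U'''$ are bounded, and that $\liminf_{|x|\to\infty}U''(x)>0$. The assumptions of Section \ref{secW} on $b_0$ then hold. Put
\begin{equation}\label{Lambda}
\Lambda\ =\ \sup\Bigl\{-\int\bigl(\tfrac12g'^2+U''g^2\bigr)e^{-U}dx\ :\ g\in C_c^\infty(\R),\ \int g^2e^{-U}dx=1\Bigr\}.
\end{equation}
Let $c^\star$ be the supremum of all $c$ for which (\ref{strict}) holds with some lower semicontinuous metric $d$ on $\R^n$. The metric may depend on $n$ and $\gamma$, and need not be comparable to a norm.

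\begin{thm}[\textbf{Existence of a contracted metric}]\label{thmM}
If $\Lambda<0$, there are $\lambda_1,c,C>0$, depending only on $U$, with the following property. If (\ref{lip}) holds and $\sup_{i,x}|\gamma^i(x)|\le\lambda$ for some $\lambda\le\lambda_1$, then (\ref{strict}) holds for a metric $d$ with $C^{-1}|x-y|\le d(x,y)\le C|x-y|$.
\end{thm}

For the opposite sign we consider the interactions
\begin{equation}\label{model}
\gamma^i(x)=\lambda\,\phi\bigl((Jx)_i\bigr),\qquad J_{ii}=0,\qquad J_{ij}=\frac{g_{ij}}{3\sqrt n}\quad(i\ne j).
\end{equation}
Here $\phi\in C^2(\R)$ is odd, $0<\phi'\le1$, and $\phi''$ is bounded. The $g_{ij}$ are standard normal, and either all independent or independent up to the symmetry $g_{ij}=g_{ji}$. Outside an event of exponentially small probability, $\|J\|_{\rm op}\le1$, so that (\ref{lip}) holds.

\begin{thm}[\textbf{Failure of all co-adapted couplings and all metrics}]\label{thmN}
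Suppose that $\Lambda>0$. There is $\lambda_1=\lambda_1(U,\phi)>0$ such that for every $\lambda\in(0,\lambda_1]$ there are $\delta_0,\alpha>0$ and $n_0$ with the following property. For $n\ge n_0$, with probability at least $1-e^{-\alpha n}$ over $J$, the system (\ref{sde}), (\ref{model}) satisfies:
\begin{enumerate}
\item Every co-adapted coupling started at points with $|x|,|y|\le\sqrt n\le|x-y|$ obeys
\begin{equation}\label{apart}
\P\bigl[\,|X_s-Y_s|\ge\delta_0\sqrt n\ \text{ for all }s\le t\,\bigr]\ \ge\ \exp\bigl(-(1+t)e^{-\alpha n}\bigr),\qquad t\ge0.
\end{equation}
\item $c^\star\le e^{-\alpha n}$.
\end{enumerate}
\end{thm}

\begin{coroll}[\textbf{Threshold for bounded interactions}]\label{corT}
Let $\phi$ be bounded and let $\lambda>0$ be fixed and sufficiently small, depending on $U$ and $\phi$. With probability tending to one as $n\to\infty$, the rate $c^\star$ is bounded below by a positive constant if $\Lambda<0$, and $e^{-Cn}\le c^\star\le e^{-\alpha n}$ if $\Lambda>0$.
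\end{coroll}

Only the bound $c^\star\ge e^{-Cn}$ is not contained in the two theorems. For small $\lambda$ the full drift is Lipschitz and satisfies (\ref{diss}) at distances larger than $C\sqrt n$, so this bound follows from \cite[Theorem 1, Lemma 1]{E}. Thus for $\Lambda>0$, no construction improves on the exponential order given by the plain reflection coupling on $\R^n$, although (\ref{W2}) holds with dimension-free constants.

\begin{remark}
We do not treat $\Lambda=0$. Theorem \ref{thmM} needs bounded $\gamma^i$, so for $\phi(u)=u$ we prove only the negative half of the threshold.
\end{remark}

\subsection{Examples}

\begin{example}[\textbf{Convex and double-well potentials}]
If $U$ is convex, then $\Lambda<0$. In general, substituting $g=\psi e^{U/2}$ in (\ref{Lambda}) gives
\[
-\Lambda\ =\ \inf_{\int\psi^2=1}\int\Bigl(\tfrac12\psi'^2+\bigl(\tfrac18U'^2+\tfrac34U''\bigr)\psi^2\Bigr)dx .
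\]
Suppose that $U''=-L$ on $[-R/2,R/2]$, as in \cite[Example 4]{E}, and that $LR^2\ge8$. Put $r=\sqrt{8/L}$ and take $\psi$ proportional to $\cos(\pi x/r)$ on $[-r/2,r/2]$ and zero elsewhere. This yields
$\Lambda/L\ge\frac34-\frac{\pi^2}{16}-\bigl(\frac1{12}-\frac1{2\pi^2}\bigr)>0$.
\end{example}

\section{Proofs for Wasserstein contractivity}\label{secPW}

We take $\lambda\le1$ and put $\ell=L+1$, a Lipschitz constant for $b$. By mollification we may assume that $\gamma$ is smooth. Constants $C,c$ depend on $k,L,K,R$, and $C_T$ depends also on $T$. For the Clark--Ocone formula and integration by parts on Wiener space we refer to \cite{N}.

Let $g(t)$ be the smallest constant such that $|\nabla p_tf|^2\le g(t)\,p_t|\nabla f|^2$ for all $f\in C^1_b$. Differentiating the flow gives
\begin{equation}\label{crude}
|\nabla p_tf|\ \le\ e^{\ell t}\,p_t|\nabla f|,
\end{equation}
so $g(t)\le e^{2\ell t}$. Moreover $g(s+t)\le g(s)g(t)$, and by the Clark--Ocone formula,
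\begin{equation}\label{var}
\Var_{p_t(x,\cdot)}(f)\ =\ \int_0^tp_{t-s}|\nabla p_sf|^2(x)\,ds\ \le\ \int_0^tg(s)\,ds\ \ p_t|\nabla f|^2(x).
\end{equation}
The main step is an inequality in the opposite direction. Combining a local Poincar\'e inequality with such a reverse bound is also the route to $W_2$ contractivity in \cite{Lu}. Our reverse bound comes from projecting $f(X_t)$ onto the noise of one component. The projections are orthogonal, and each of them is almost a function of the endpoint of a decoupled diffusion.

\begin{lemma}\label{lemKey}
There are $C_0,c_0>0$ such that for all $T\ge1$, $t\in[1,T]$, $x$ and $f\in C_b^1$,
\[
|\nabla p_tf|^2(x)\ \le\ C_0e^{-c_0t}\Var_{p_t(x,\cdot)}(f)+C_T\,\lambda\ p_t|\nabla f|^2(x).
\]
\end{lemma}

\noindent\textbf{Proof.}
\emph{Step 1: Decoupling.} Let $X_0=x$ and $h_s^i=\E\gamma^i(X_s)$. Let $\bar X^i$ solve
\[
d\bar X^i_s=\bigl(b_0^i(\bar X_s^i)+h^i_s\bigr)ds+dB_s^i,\qquad \bar X^i_0=x^i .
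\]
Each of the at most $k$ coordinates of $\gamma^i$ is $\lambda$-Lipschitz. Hence (\ref{var}) gives $\E|\gamma^i(X_s)-h_s^i|^2\le C_T\lambda^2$, and by Gronwall's lemma $\E\sup_{s\le t}|X^i_s-\bar X_s^i|^2\le C_T\lambda^2$.

Let $\Psi_{r,s}$, $\Phi_{r,s}$ and $\bar\Phi_{r,s}$ be the solution operators from time $r$ to time $s$ of the linear equations with coefficients $\nabla b(X)$, $\nabla b_0(X)$ and $\nabla b_0(\bar X)$. The last two are block diagonal. By Duhamel's formula, $\|\Psi_{r,t}-\Phi_{r,t}\|_{\rm op}\le C_T\lambda$. The variable $\Delta_i=\sup_r\|\Phi^i_{r,t}-\bar\Phi^i_{r,t}\|_{\rm op}$ satisfies $\Delta_i\le C_T$ and $\E\Delta_i^2\le C_T\lambda^2$, so $\|\Delta_i\|_{L^4}\le C_T\lambda^{1/2}$.

Put $F=f(X_t)$ and $G_r=(\Psi_{r,t}-\Phi_{r,t})^\top\nabla f(X_t)$. The Malliavin derivative of $F$ with respect to $B^i$ is
\begin{equation}\label{mall}
\mathcal D^i_rF=\bigl(\Psi_{r,t}^\top\nabla f(X_t)\bigr)^i=(\bar\Phi^i_{r,t})^\top\nabla_if(X_t)+R^i_r,\qquad |R^i_r|\le|G^i_r|+\Delta_i|\nabla_if(X_t)|,
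\end{equation}
and $\nabla_ip_tf(x)=\E\,\mathcal D_0^iF$. Define
\[
\psi_i=\E[F\,|\,B^i]-\E F,\qquad \rho_i^2=\E|G_0^i|^2+\int_0^t\E|G^i_r|^2dr+\lambda\,\E|\nabla_if(X_t)|^2 .
\]
By independence of the $B^i$ and by the operator norm bound,
\begin{equation}\label{sums}
\sum_i\E\psi_i^2\le\Var F,\qquad\sum_i\rho_i^2\le C_T\lambda\,\E|\nabla f(X_t)|^2 .
\end{equation}
From now on we fix $i$ and a unit vector $e\in\R^{d_i}$, and mostly omit the index $i$.

\emph{Step 2: Reflection coupling for one component.} Let $\xi=\int_0^1\bar\Phi_{0,r}e\cdot dB^i_r$, so that $\|\xi\|_{L^4}\le C$. Integration by parts gives $\E[\psi\xi]=\E\int_0^1\mathcal D^i_rF\cdot\bar\Phi_{0,r}e\,dr$. By (\ref{mall}), this and $e\cdot\nabla_ip_tf(x)$ have the same main term $\E[\nabla_if(X_t)\cdot\bar\Phi_{0,t}e]$. Thus
\begin{equation}\label{bismut}
\bigl|e\cdot\nabla_ip_tf(x)-\E[\psi\xi]\bigr|\ \le\ C_T\rho .
\end{equation}
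Let $\bar p_{r,s}$ be the transition kernels of $\bar X^i$, with $h$ held fixed. Bismut's formula gives $\E[\varphi(\bar X_t)\xi]=e\cdot\nabla\bar p_{0,t}\varphi(x^i)$ for bounded $\varphi$, and shows that $\bar p_{t-1,t}\varphi$ is $C\|\varphi\|_\infty$-Lipschitz. By \cite[Corollary 2]{E}, the kernel $\bar p_{0,t-1}$ multiplies Lipschitz constants by at most $Ce^{-ct}$. The proof given there applies unchanged, because $h$ cancels in the difference of two solutions. Hence $\xi^\circ=\E[\xi\,|\,\bar X^i_t]$ satisfies $\|\xi^\circ\|_{L^1}\le Ce^{-ct}$, and by interpolation with $L^4$,
\begin{equation}\label{score}
\|\xi^\circ\|_{L^2}\ \le\ Ce^{-ct/3}.
\end{equation}
It remains to estimate $\E[\eta\psi]$ for $\eta=\xi-\xi^\circ$.

\emph{Step 3: $\psi$ is almost a function of the endpoint.} Let $y$ be the difference between $\bar X^i$ and the solution of the same equation without noise. Then $dy=\beta_s(y)\,ds+dB^i$ with $y_0=0$ and $|\beta_s(y)|\le L|y|$. Since the noise is additive, $\psi$ is a bounded $C^1$ function of the path $y\in C([0,t],\R^{d_i})$, with bounded derivative. To first order, displacing $y$ by $v\in H^1$ with $v_0=v_t=0$ displaces $\dot B^i$ by $u=\dot v-\nabla b_0^i(\bar X)v$. We have $\int_0^t\bar\Phi_{r,t}u_r\,dr=v_t=0$. So the main term in (\ref{mall}) drops out, and
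\begin{equation}\label{fibre}
\partial_v\psi\ =\ \int_0^t\E[R_r\,|\,B^i]\cdot u_r\,dr .
\end{equation}

Let $P$ be the law of $y$, let $Q$ be the law of the solution of $dy=-13Ly\,ds+dB^i$, $y_0=0$, and let $\mathcal Z=dQ/dP$. We claim that
\begin{equation}\label{dens}
\E|\log\mathcal Z|\le C_T,\qquad\E\mathcal Z^4\le C_T.
\end{equation}
Indeed, $\mathcal Z$ is the stochastic exponential of $\int\theta\cdot dB^i$, where $\theta=-13Ly-\beta(y)$ satisfies $|\theta|\le14L|y|$. This gives the first bound. By Girsanov's theorem, $\E\mathcal Z^4=\tilde\E\exp(6\int_0^t|\theta|^2)$, where under $\tilde\P$ the drift of $y$ is $\beta+4\theta$. Here $y\cdot(\beta+4\theta)\le-m|y|^2$ with $m=49L$. It\^o's formula for $m|y|^2/2$ gives $\tilde\E\exp(\frac{m^2}2\int_0^t|y|^2)\le e^{mkt/2}$. Since $6\cdot14^2\le49^2/2$, the second bound follows.

Conditionally on $y_t$, the measure $Q$ is Gaussian. Its Cameron--Martin space consists of the directions $v$ above, with $|v|_Q^2=\int(|\dot v|^2+(13L)^2|v|^2)\ge\frac12\int|u|^2$. The Gaussian $L^1$ Poincar\'e inequality \cite{Pi} bounds the mean absolute deviation by $\sqrt{\pi/2}$ times the mean Cameron--Martin norm of the gradient. With $\varphi(y_t)=\E_Q[\psi\,|\,y_t]$, we obtain from (\ref{fibre}), (\ref{mall}), (\ref{dens}) and H\"older's inequality that
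\begin{equation}\label{cheeger}
\E\bigl[\mathcal Z\,|\psi-\varphi(y_t)|\bigr]\ \le\ C\,\E\Bigl[\mathcal Z\Bigl(\int_0^t|R_r|^2dr\Bigr)^{1/2}\Bigr]\ \le\ C_T\rho .
\end{equation}

\emph{Step 4: Truncation.} For $M\ge2$ let $\mathcal A=\{|\eta|\le M,\ \mathcal Z\ge1/M\}$. Then $\P[\mathcal A^c]\le C_T/\log M$. Put
\[
\eta'\ =\ 1_{\mathcal A}\bigl(\eta\,\P[\mathcal A\,|\,y_t]-\E[\eta1_{\mathcal A}\,|\,y_t]\bigr).
\]
Then $\E[\eta'|y_t]=0$ and $|\eta'|\le2M^2\mathcal Z$. Since $\E[\eta|y_t]=0$, we also have
\[
|\eta-\eta'|\le|\eta|\bigl(1_{\mathcal A^c}+\P[\mathcal A^c|y_t]\bigr)+\E[\,|\eta|1_{\mathcal A^c}|y_t],
\]
so $\|\eta-\eta'\|_{L^2}\le3\|\eta\|_{L^4}\P[\mathcal A^c]^{1/4}$. Choose $M=M(T)$ such that this is at most $e^{-cT/3}$. Since $\E[\eta'\psi]=\E[\eta'(\psi-\varphi(y_t))]$, inequality (\ref{cheeger}) yields $|\E[\eta\psi]|\le e^{-cT/3}\|\psi\|_{L^2}+C_T\rho$. Together with (\ref{bismut}) and (\ref{score}), this shows
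\[
|\nabla_ip_tf(x)|\ \le\ Ce^{-ct/3}\|\psi_i\|_{L^2}+C_T\rho_i .
\]
Now square, sum over $i$ and use (\ref{sums}). \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem \ref{thmW}.}
Put $C_1=(e^{2\ell}+1)e^{C_0/c_0}$. Choose $T\ge1$ with $C_0C_1e^{-c_0T}\le1/8$, and then $\lambda_0\le1$ with $C_T\lambda_0\le1/(8T)$. Lemma \ref{lemKey} and (\ref{var}) give
\[
g(t)\ \le\ C_0e^{-c_0t}\int_0^tg(s)\,ds+\frac1{8T},\qquad1\le t\le T.
\]
By Gronwall's lemma $\int_0^Tg\le C_1$, and hence $g(T)\le1/4$. Submultiplicativity proves (\ref{grad}). By Kuwada's duality between $L^2$ gradient bounds and $W_2$ bounds with the same constant \cite{Ku}, (\ref{grad}) implies (\ref{W2}). \hfill$\Box$

\bigskip\noindent\textbf{Proof of Corollary \ref{corL}.}
We use coupling by change of measure \cite{ATW} in the role of the HWI inequality \cite{OV}. Suppose that $dX=(b(X)+u)\,dt+dB$ on $[0,1]$ with $u$ adapted. Let $Y_0\sim\nu$ be optimally coupled with $X_0$ and independent of $B$. The process $Y_t=X_t+(1-t)(Y_0-X_0)$ solves (\ref{sde}) with an additional drift bounded by $|u|+(\ell+1)|Y_0-X_0|$, and $Y_1=X_1$. By Girsanov's theorem, the relative entropy satisfies
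\begin{equation}\label{hwi}
\mathcal H\bigl(\mathrm{Law}(X_1)\,|\,\nu p_1\bigr)\ \le\ CW_2\bigl(\mathrm{Law}(X_0),\nu\bigr)^2+\E\int_0^1|u|^2dt .
\end{equation}
The contraction (\ref{W2}) gives a stationary distribution $\pi$ with finite second moment. Assertion 2 follows from (\ref{W2}), from (\ref{hwi}) with $u=0$, and from Pinsker's inequality. It implies uniqueness of $\pi$.

For Assertion 1, let $f\in C_b^1$ with $\inf f>0$ and $p_Tf(x)=1$. Under $f(X_T)\P_x$, the process has the additional drift $u_s=\nabla\log p_{T-s}f(X_s)$. Let $\nu_s$ be its law at time $s$, and let $\mathcal I_s$ be the mean of $|u_s|^2$ under this measure. Then
\[
\mathcal E:=\Ent_{p_T(x,\cdot)}(f)=\frac12\int_0^T\mathcal I_s\,ds,\qquad\mathcal I_s\le e^{2\ell(T-s)}\mathcal I_T,\qquad\mathcal I_T=p_T\bigl(|\nabla f|^2/f\bigr)(x),
\]
where the inequality follows from (\ref{crude}). This settles the case $T\le1$. For $0\le s'-s\le1$, synchronous coupling gives $W_2(\nu_{s'},\nu_sp_{s'-s})\le e^\ell\int_s^{s'}\mathcal I_r^{1/2}dr$. Summing with the help of (\ref{W2}), we get
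\[
W_2(\nu_t,p_t(x,\cdot))\ \le\ C\int_0^te^{-c(t-r)}\mathcal I_r^{1/2}dr .
\]
Applying (\ref{hwi}) on $[T-1,T]$, we conclude that for any $S>0$,
\[
\mathcal E\ \le\ C\int_0^Te^{-c(T-r)}\mathcal I_r\,dr\ \le\ 2Ce^{-cS}\mathcal E+CSe^{2\ell S}\mathcal I_T .
\]
A large fixed $S$ gives the inequality for $p_T(x,\cdot)$, and $T\to\infty$ gives it for $\pi$.

Finally, \cite[Theorem 1.6]{PS1} states that $W_2(\mu,\nu)^2\le4(C_P(\mu)+C_P(\nu))\,d_{TV}/(1-d_{TV})$, where $C_P$ is the Poincar\'e constant and $d_{TV}=d_{TV}(\mu,\nu)$. By Assertion 1, $d_{TV}(p_s(x,\cdot),\pi)\le1-\eps$ therefore implies $W_2(p_s(x,\cdot),\pi)^2\le C/\eps$. Assertion 3 now follows from Assertion 2. \hfill$\Box$

\section{Test processes for a single component}\label{secOne}

From now on we are in the setting of Section \ref{secN}. Put
\[
a=-\tfrac12U'',\qquad\mathcal L=\tfrac12\partial^2-\tfrac12U'\partial,\qquad\bar\Phi_{s,t}=\exp\int_s^ta(\bar X_r)\,dr,\qquad\bar\Phi_t=\bar\Phi_{0,t},
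\]
where $d\bar X=-\frac12U'(\bar X)\,dt+dB$. As before $|a|\le L$ and $\ell=L+1$. The number $\Lambda$ is the top of the spectrum of $\mathcal L+2a$ in $L^2(e^{-U}dx)$.

\bigskip\noindent\textbf{Proof of Theorem \ref{thmM}.}
The semigroup $Q_tg(x)=\E_x[\bar\Phi_t^2g(\bar X_t)]$ has norm $e^{\Lambda t}$ on $L^2(e^{-U}dx)$. Choose $\rho,K'>0$ with $2a\le-K'$ outside $[-\rho,\rho]$. The density of $\bar X_1$ with respect to $e^{-U}dx$ is bounded in $L^2$, uniformly over starting points in $[-\rho,\rho]$. So $Q_t1\le Ce^{\Lambda t}$ on this interval. The strong Markov property at the entrance time gives $\sup_xQ_t1(x)\le Ce^{-\min(K',|\Lambda|)t}$. Fix $T$ with $\sup_x\E_x\bar\Phi_T^2\le1/16$.

Couple each $X^i$ synchronously with a copy $\bar X^i$ of $\bar X$. Since $|\gamma^i|\le\lambda$, we have $|X_t^i-\bar X_t^i|\le C_T\lambda$ for $t\le T$. The derivative of the flow of (\ref{sde}) at time $T$ is therefore within $C_T\lambda$ of $\mathrm{diag}(\bar\Phi^i_T)$ in operator norm. (If $\gamma$ is not smooth, we mollify it.) For small $\lambda$, integration along a segment shows that the synchronous coupling satisfies $\E|X^x_T-X_T^y|^2\le|x-y|^2/4$. With $c=(\log2)/(2T)$, define
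\[
d(x,y)^2\ =\ \int_0^\infty e^{2ct}\,\E|X_t^x-X_t^y|^2\,dt .
\]
This is a metric, and it is equivalent to the Euclidean one with constants depending only on $U$. By the Markov property, $\E\,d(X^x_s,X_s^y)^2\le e^{-2cs}d(x,y)^2$. \hfill$\Box$

\bigskip
For the rest of the paper we assume $\Lambda>0$. We will test the difference of two coupled copies against solutions of the adjoint linearized equation
\begin{equation}\label{adj}
dH_t\ =\ -a(X_t)H_t\,dt+\theta_t\,dB_t ,
\end{equation}
in which $\theta$ is at our disposal. The point of the condition $\Lambda>0$ is that $\theta$ can be chosen such that $H$ decays in mean square.

\begin{lemma}\label{lemw}
There are $c_1>0$ and $w\in C^2(\R)$ such that $\mathcal Lw+2aw\ge c_1w$, $C^{-1}e^{-|x|}\le w\le Ce^{-|x|}$, and $q=w'/w$ is bounded.
\end{lemma}

\noindent\textbf{Proof.}
The function $w_\infty=\exp(-\sqrt{1+x^2})$ satisfies $\mathcal Lw_\infty/w_\infty\to\infty$ as $|x|\to\infty$. Choose $\rho$ such that $a\le0$ and $(\mathcal L+2a)w_\infty\ge\Lambda w_\infty$ outside $[-\rho,\rho]$. On a sufficiently large interval containing $[-\rho,\rho]$ in its interior, $\mathcal L+2a$ has a principal Dirichlet eigenvalue $\Lambda'\in(0,\Lambda]$, with eigenfunction $v>0$. Let $\chi$ be smooth and convex, zero near $0$, and equal to $s-\eta$ for $s\ge2\eta$. Then $g=\chi(v)$, extended by zero, belongs to $C_c^2$, and
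\[
(\mathcal L+2a)g\ \ge\ \Lambda'v\chi'(v)-2a\bigl(v\chi'(v)-\chi(v)\bigr),\qquad0\le v\chi'(v)-\chi(v)\le\eta .
\]
For small $\eta$, it follows that $(\mathcal L+2a)g\ge\Lambda'g/2$ everywhere and that $g>0$ on $[-\rho,\rho]$. Take $w=g+\eta'w_\infty$ with $\eta'$ small, and $c_1=\Lambda'/4$. \hfill$\Box$

\bigskip
Suppose that $dX=(-\frac12U'(X)+h_t)\,dt+dB$ with $h$ adapted, and use the feedback $\theta=q(X)H$ in (\ref{adj}) from time $s$ on. It\^o's formula gives
\begin{align}
H_t&=H_s\,\frac{w(X_t)}{w(X_s)}\,\exp\Bigl(-\int_s^t\Bigl(a+\frac{\mathcal Lw}w+h_rq\Bigr)(X_r)\,dr\Bigr),\label{explicit}\\
dV_t&\le-\bigl(c_1+h_tq(X_t)\bigr)V_t\,dt+q(X_t)V_t\,dB_t\qquad\text{for }V=H^2/w(X).\label{decay}
\end{align}
Note that $a+\mathcal Lw/w\ge-L$ in (\ref{explicit}).

Since $\Lambda>0$, the function $a$ is not constant. We fix a compact interval $I$ of positive length on which $a'\ne0$. The next lemma produces solutions of (\ref{adj}) that start at zero, have a large mean for a short time, and are almost centered afterwards.

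\begin{lemma}\label{lemProbe}
For every sufficiently small $\tau>0$ and every $\eps>0$ there are $T\in\mathbb N$ and $K_0\ge1$ with the following property. For each starting point $x\in I$ there is a martingale $N=\int_0^\cdot\vartheta\,dB$ in the filtration of $B$, with $|N|,|\vartheta|\le K_0e^{-LT}$, such that $\bar H=N/\bar\Phi$ and $m(t)=\E\bar H_t$ satisfy
\begin{equation}\label{probe}
\int_0^\tau m\,dt>1,\qquad\max_{[0,\tau]}|m|<\frac5\tau,\qquad\max_{[\tau,T]}|m|<\frac\eps T,\qquad\E\bigl[\bar H_T^2e^{|\bar X_T|}\bigr]<\eps^2 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
For deterministic $v\in C^1_c(0,\tau)$ let $\eta_v=\int_0^\tau(\dot v-a(\bar X)v)\,dB$. Integration by parts gives $\E[F(\bar X)\eta_v]=\E[\partial_vF(\bar X)]$. Hence $\E[\eta_v|\bar X_\tau]=0$, and
\[
m_v(t):=\E[\bar\Phi_{t,\tau}\eta_v]=\int_t^\tau v_s\,\E\bigl[\bar\Phi_{t,\tau}\,a'(\bar X_s)\bigr]ds .
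\]
As $\tau\to0$, the last expectation is $a'(x)(1+o(1))$, uniformly in $s,t\le\tau$ and $x\in I$. Take $v_1,v_2\ge0$ of integral one, supported in the first and the last third of $(0,\tau)$, and put
\[
\eta=\frac4\tau\Bigl(\frac{\eta_{v_2}}{m_{v_2}(0)}-\frac{\eta_{v_1}}{m_{v_1}(0)}\Bigr),\qquad N_t=\E[\bar\Phi_\tau\eta\,|\,\mathcal F_t]\quad(t\le\tau).
\]
Then $N_0=0$, $\bar H_\tau=\eta$, and $m(t)=\frac4\tau\bigl(\int_t^\tau(v_2-v_1)\,ds+o(1)\bigr)$. The integral lies in $[0,1]$ and equals one on the middle third. This gives the first two bounds.

After time $\tau$ we continue $\bar H$ by (\ref{explicit}) with $h=0$, so that $N=\bar\Phi\bar H$ remains a martingale. Then $\bar H_t$ is $\eta$ times a functional of $\bar X_{[\tau,t]}$. By the Markov property and $\E[\eta|\bar X_\tau]=0$, we get $m(t)=0$ for $t\ge\tau$. By (\ref{decay}), $\E[\bar H_T^2/w(\bar X_T)]\le C(\tau)e^{-c_1T}$ uniformly in $x\in I$. So (\ref{probe}) holds for large $T$.

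It remains to make $N$ bounded. By (\ref{explicit}), $N_T\in L^4$. Truncating the integrand and stopping, we approximate $N_T$ in $L^4$ by terminal values of bounded martingales with bounded integrands. The strict inequalities (\ref{probe}) are stable under small changes of $N_T\in L^4$ and of $x$. By compactness of $I$, finitely many bounded martingales suffice. \hfill$\Box$

\section{Application to random interactions}\label{secPN}

We first outline the proof of Theorem \ref{thmN}. Suppose that $Z=X-Y$ stays small for a long time. Testing against a decaying solution of (\ref{adj}) shows that $Z$ is concentrated on few sites. The matrix $J$ spreads such a vector over almost all sites, where it acts as a force. Testing against the processes of Lemma \ref{lemProbe} shows that this force must nearly vanish, a contradiction. The choice of the coupling enters only at second order in $Z$.

We use the normalized quantities
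\[
\ip uz=\frac1n\sum_iu_iz_i,\qquad\|z\|=\ip zz^{1/2},\qquad\|z\|_1=\frac1n\sum_i|z_i| .
\]
Functions of one variable and products of vectors act coordinatewise. Parameters are chosen in the order
\[
(R_*,\beta),\quad\eps_0,\quad(\tau,\eps),\quad(T,K_0),\quad\lambda,\quad\delta,
\]
and we put $S=\lceil\lambda^{-1/2}\rceil$. Constants $C$ depend only on $U$ and $\phi$. Constants $C'$ may also depend on $\tau,\eps,T,K_0$, but not on $\lambda$ or $\delta$.

A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-\alpha n}$ for $n\ge n_0$. Here $\alpha$ and $n_0$ may depend on all the parameters, but not on the coupling, the starting points, or the matrix $J$ among those satisfying Lemma \ref{lemJ} below. We use repeatedly that a continuous martingale starting at zero with quadratic variation $O(1/n)$ stays below any fixed $\eta>0$ in absolute value w.o.p.

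\subsection{The matrix and typical configurations}

We use the standard net bound for compressible vectors, cf.\ \cite{RV}. Given $\eta,\sigma\in(0,1)$, there is $s>0$ such that for large $n$,
\begin{equation}\label{net}
\parbox{0.8\textwidth}{$\{z:\|z\|\le1,\ \|z\|_1\le s\}$ is within distance $\eta$ of a subset of the unit ball with at most $e^{\sigma n}$ points, each having at most $\sigma n$ non-zero entries.}
\end{equation}
Indeed, deleting the entries with $|z_i|\le\eta/2$ leaves at most $2sn/\eta$ entries, and a volume bound applies on each support.

\begin{lemma}\label{lemJ}
For every $\beta\in(0,1)$ there is $\eps_0>0$ such that, outside an event of exponentially small probability, $\|J\|_{\rm op}\le1$ and
\begin{equation}\label{spread}
\|1_{\mathcal S}Jz\|_1+\|z\|_1\ \ge\ \eps_0\|z\|\qquad\text{for all }z\in\R^n\text{ and all sets }\mathcal S\text{ with }|\mathcal S|\ge\beta n .
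\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
The norm bound is the standard one for Gaussian matrices. Let $z$ have at most $\beta n/4$ non-zero entries, and $\|z\|\ge1/2$. For $i$ outside its support, the variables $(Jz)_i$ are independent centered Gaussians of variance $\|z\|^2/9$. The probability that at least $\beta n/4$ of them lie in $[-u,u]$ is at most $2^n(5u)^{\beta n/4}$, which is below $e^{-2n}$ for a small $u=u(\beta)$. Otherwise $\|1_{\mathcal S}Jz\|_1\ge u\beta/2$ for every $\mathcal S$ with $|\mathcal S|\ge\beta n$. Take a union bound over the net (\ref{net}) with $\eta=u\beta/4$ and $\sigma=\beta/4$. This gives $\|1_{\mathcal S}Jz\|_1\ge u\beta/4$ whenever $\|z\|=1$ and $\|z\|_1\le s$. So we may take $\eps_0=\min(s,u\beta/4)$. \hfill$\Box$

\bigskip
We now fix such a matrix, for the value of $\beta$ in the next lemma. The proof of that lemma uses only $\|J\|_{\rm op}\le1$.

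\begin{lemma}\label{lemTyp}
There are $R_*\ge1$ and $\beta>0$ such that for all sufficiently small $\lambda$ there is $t_0\in\mathbb N$ with the following property. If $\|X_0\|\le R_*$, then at each fixed time $m\ge t_0$, w.o.p.,
\begin{enumerate}
\item[\rm(T1)] $\|X_m\|\le R_*$;
\item[\rm(T2)] at least $2\beta n$ coordinates of $X_m$ lie in $I$;
\item[\rm(T3)] $\frac1n\sum_i\exp\bigl(2(|X^i_m|\wedge S)\bigr)\le R_*$;
\item[\rm(T4)] the set $\mathcal N_m$ of all $i$ with $|X_m^i|>S$ or $\int_m^{m+S}|\gamma^i(X_t)|\,dt\ge1$ has at most $e^{-S^{3/2}}n$ elements.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
By Corollary \ref{corL} and Herbst's argument \cite{L}, a function of $X_t$ that is $1$-Lipschitz for $|\cdot|$ is sub-Gaussian around its mean, with a constant independent of $t$, $n$ and $\lambda$. This applies to the coordinates of $X_t$ and of $JX_t$. It also shows that functions with a fixed Lipschitz constant for $\|\cdot\|$ are close to their means w.o.p. By Jensen's inequality for exponential moments, the same holds for their time integrals over bounded intervals.

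The drift is odd, so the solution started at $0$ is centered. By (\ref{W2}), $\|\E X_t\|\le Ae^{-ct}R_*$. This is below any prescribed $\eta=\eta(\lambda)$ for $t\ge t_0-1$, if $t_0$ is large. Now (T1) and (T3) follow for a suitable constant $R_*$.

For (T4) let $\Theta(x)=\|(|x|-S/4)_+\|_1+\|(|Jx|-S/4)_+\|_1$. Then $\E\Theta(X_t)\le Ce^{-S^2/C}+2\eta$ for $t\ge t_0$. Since $|\gamma^i(x)|\le\lambda|(Jx)_i|$ and $1/\lambda\ge S^2/2$, we have $|\mathcal N_m|/n\le\Theta(X_m)+\int_m^{m+S}\Theta(X_t)\,dt$. This proves (T4) for small $\lambda$ and $\eta$.

For (T2) take a Lipschitz function $0\le\chi\le1_I$ that is not identically zero. W.o.p.\ $\|X_{m-1}\|\le R_*$, and then at least half of the coordinates of $X_{m-1}$ lie in $[-2R_*,2R_*]$. For starting points in this interval, $\E\chi(\bar X_1)\ge\beta'>0$. During $[m-1,m]$, the system differs from the decoupled one by at most $C\lambda$ in mean $\|\cdot\|$-distance. Hence $\E\|\chi(X_m)\|_1\ge\beta'/4$ for small $\lambda$ and large $n$, and (T2) holds with $\beta=\beta'/10$. \hfill$\Box$

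\subsection{Testing a co-adapted coupling}

Let $(X,Y)$ be a co-adapted coupling, $Z=X-Y$ and $M=B-B'$. The quadratic variation of $\int\ip{u}{dM}$ is at most $\frac4n\int\|u\|^2dt$. Moreover,
\begin{equation}\label{bracket}
[B^i,M^i]_t\ =\ t-[B^i,B'^i]_t\ =\ \tfrac12[M^i]_t .
\end{equation}
We apply It\^o's formula to smooth approximations of the convex functions $\|\cdot\|$ and $\|\cdot\|_1$. On any fixed time interval and for any fixed $\eta>0$, this gives w.o.p., simultaneously for all $s\le t$,
\begin{equation}\label{lower}
\|Z_t\|\ge e^{-\ell(t-s)}\|Z_s\|-\eta,\qquad\|Z_t\|_1\ge e^{-L(t-s)}\|Z_s\|_1-\lambda\int_s^t\|Z_r\|\,dr-\eta .
\end{equation}
Let $\Omega_\delta$ be the event that (T3) and (T4) hold at time $m=T$ and that $\|Z_t\|\le\delta$ for all $t\le T+S$. The phrase ``w.o.p.\ on $\Omega_\delta$'' means that the statement fails only on an exponentially unlikely part of $\Omega_\delta$.

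\begin{lemma}\label{lemDual}
Let $0\le s\le t\le T+S$. Suppose that $dH^i=-a(X^i)H^i\,dr+\theta^i\,dB^i$ on $[s,t]$, with $H,\theta$ adapted and $|H^i|,|\theta^i|\le K_1$ for a constant $K_1$ independent of $n$. Then w.o.p.\ on $\Omega_\delta$,
\[
\Bigl|\ip{H_t}{Z_t}-\ip{H_s}{Z_s}-\lambda\int_s^t\ip{H_r}{\phi(JX_r)-\phi(JY_r)}\,dr\Bigr|\ \le\ CK_1(T+S)\,\delta^2 .
\]
\end{lemma}

\noindent\textbf{Proof.}
Stop when $\|Z\|$ exceeds $\delta$. All martingales below then have quadratic variation $O(1/n)$, and are at most $\min(1,K_1)\delta^2$ w.o.p. It\^o's formula for $\|Z\|^2$ gives $\frac1n\sum_i[M^i]_{T+S}\le C(T+S)\delta^2$. In the product rule for $\ip HZ$, the terms linear in $a$ cancel. By (\ref{bracket}), the expression to be estimated is a martingale plus
\[
\int_s^t\ip{H}{b_0(X)-b_0(Y)-a(X)Z}\,dr+\frac1{2n}\sum_i\int_s^t\theta^i\,d[M^i].
\]
The first integrand is bounded by $CK_1\|Z\|^2$, since $U'''$ is bounded. \hfill$\Box$

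\begin{lemma}\label{lemFeed}
Let $u$ be an $\mathcal F_T$-measurable vector with $|u_i|\le K_0$, and put
$\|u\|_*^2=\frac1n\sum_iu_i^2\exp(|X_T^i|\wedge S)$.
If $\lambda$ is small depending on $K_0$, and $\delta$ is small depending on $\lambda$ and $T$, then w.o.p.\ on $\Omega_\delta$,
\[
|\ip u{Z_T}|\ \le\ C\lambda\delta\,(\|u\|_*+\lambda).
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $\sigma_i=T$ if $|X^i_T|>S$. Otherwise let $\sigma_i$ be the first time at which $\int_T^t|\gamma^i(X_r)|\,dr=1$. Solve (\ref{adj}) at each site on $[T,T+S]$, with $H_T=u$ and $\theta^i_t=q(X_t^i)H_t^i1_{\{t<\sigma_i\}}$. By (\ref{explicit}), $|H^i|$ and $|\theta^i|$ are bounded by $K_0e^{CS}$, and $V^i=(H^i)^2/w(X^i)$ is bounded by $K_0^2e^{CS}$ before $\sigma_i$.

For the sites with $|X_T^i|\le S$, consider
\[
\tilde V_t^i=V_t^i\exp\Bigl(c_1(t-T)+\int_T^tq(X^i_r)\gamma^i(X_r)\,dr\Bigr),
\]
stopped at $\sigma_i$. By (\ref{decay}), these are supermartingales whose martingale parts are orthogonal and have bounded integrands. So w.o.p.\ $\frac1n\sum_i\tilde V_t^i\le C\|u\|_*^2+\lambda^2$ for all $t\in[T,T+S]$.

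For $i\notin\mathcal N_T$ we have $(H^i_t)^2\le Ce^{-c_1(t-T)}\tilde V^i_t$. By (T4), the other sites contribute at most $K_0^2e^{2CS-S^{3/2}}\le\lambda^4$ to $\|H_t\|^2$. Therefore
\[
\|H_t\|\ \le\ Ce^{-c_1(t-T)/2}(\|u\|_*+\lambda)+\lambda^2 .
\]
Since $\|\phi(JX)-\phi(JY)\|\le\|Z\|$, Lemma \ref{lemDual} yields
\[
|\ip u{Z_T}|\ \le\ \delta\|H_{T+S}\|+\lambda\delta\int_T^{T+S}\|H_t\|\,dt+CK_0e^{CS}(T+S)\delta^2 .
\]
For small $\lambda$ we have $e^{-c_1S/2}\le\lambda$ and $S\lambda\le1$. For small $\delta$ the last term is at most $\lambda^2\delta$. \hfill$\Box$

\begin{prop}\label{propEsc}
The parameters $\tau,\eps$ can be chosen such that the following holds for all sufficiently small $\lambda$ and all sufficiently small $\delta$, depending on $\lambda$. If $X_0=x$ satisfies {\rm(T1)} and {\rm(T2)}, and $\|Z_0\|\ge e^{-\ell}\delta/2$, then $\Omega_\delta$ has exponentially small probability.
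\end{prop}

\noindent\textbf{Proof.}
All estimates below hold w.o.p.\ on $\Omega_\delta$. We show that they contradict each other.

\emph{Step 1: $Z$ is compressible.} Apply Lemma \ref{lemFeed} to $u=\sgn Z_T$. By (T3), $\|u\|_*\le C$, so $\|Z_T\|_1\le C\lambda\delta$. The second inequality in (\ref{lower}) then gives
\begin{equation}\label{compr}
\|Z_t\|_1\ \le\ C'\lambda\delta\qquad\text{for all }t\le T.
\end{equation}

\emph{Step 2: The test process.} Put $\rho=R_*/\sqrt\beta$ and $\mathcal S=\{i:x_i\in I,\ |(Jx)_i|\le\rho\}$. By (T1), (T2) and Chebyshev's inequality, $|\mathcal S|\ge\beta n$. Let $\bar X^i$ be the decoupled diffusion started at $x_i$ and driven by $B^i$. For $i\in\mathcal S$, let $N^i$ be the martingale of Lemma \ref{lemProbe} for $x_i$ and $B^i$, and put
\[
H^i_t=\sgn\bigl((JZ_0)_i\bigr)\,N^i_t\,e^{-\int_0^ta(X^i_r)dr},\qquad\bar H^i_t=\sgn\bigl((JZ_0)_i\bigr)\,N^i_t\,e^{-\int_0^ta(\bar X^i_r)dr}.
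\]
For $i\notin\mathcal S$ put $H^i=\bar H^i=0$. Then $H_0=0$, and $H$ satisfies the hypotheses of Lemma \ref{lemDual} on $[0,T]$ with $K_1=K_0$. W.o.p.\ $\sup_{t\le T}\|X_t\|\le C'$. Hence by Gronwall's lemma,
\begin{equation}\label{close}
\|X_t-\bar X_t\|+\|H_t-\bar H_t\|\ \le\ C'\lambda\qquad\text{for all }t\le T.
\end{equation}
Choose $\rho'$ with $K_0^2e^{-\rho'}R_*\le\eps^2$. By (\ref{probe}) and Hoeffding's inequality,
$\frac1n\sum_i(\bar H^i_T)^2\exp(|\bar X_T^i|\wedge\rho')\le2\eps^2$.
By (\ref{close}), the same average for $H$ and $X$ is at most $3\eps^2$ if $\lambda$ is small. Since $e^{r\wedge S}\le e^{r\wedge\rho'}+e^{-\rho'}e^{2(r\wedge S)}$, property (T3) gives $\|H_T\|_*\le2\eps$.

Now apply Lemma \ref{lemDual} on $[0,T]$ and Lemma \ref{lemFeed} with $u=H_T$, and divide by $\lambda$. For small $\lambda$ and $\delta$ we get
\[
\Bigl|\int_0^T\ip{H_t}{\phi(JX_t)-\phi(JY_t)}\,dt\Bigr|\ \le\ C\eps\delta .
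\]
Put $D_t=\phi'(J\bar X_t)$. By Taylor's formula and (\ref{close}), replacing the integrand by $\ip{\bar H_t}{D_tJZ_t}$ changes it by at most $C'(\delta^2+\lambda\delta)$. Thus
\begin{equation}\label{small}
\Bigl|\int_0^T\ip{\bar H_t}{D_tJZ_t}\,dt\Bigr|\ \le\ C\eps\delta .
\end{equation}

\emph{Step 3: The fluctuations of $\bar H$ do not contribute.} Let $\mathbf m_t=\E\bar H_t$ and $\tilde H_t=\bar H_t-\mathbf m_t$. Fix $t\le T$ and a small $\eta>0$. Let $\hat X^i$ be $\bar X^i_t$ truncated to the interval $[\E\bar X^i_t-K_2,\E\bar X_t^i+K_2]$. The centered variables $\bar X_t^i-\E\bar X^i_t$ are independent and uniformly sub-Gaussian. So for large $K_2$, w.o.p.\ $\|\hat X-\bar X_t\|\le\eta$.

For deterministic $z$ with $\|z\|\le1$, the variable
\[
\Xi(z)=\ip{\tilde H_t}{\phi'(J\hat X)\,Jz}
\]
is a function of the $n$ independent pairs $(\tilde H^i_t,\hat X^i)$, and $|\Xi(z)|\le2K_0$. It is centered, because $J_{ii}=0$ makes $(J\hat X)_i$ independent of $\tilde H_t^i$. Changing $sn$ of the pairs changes it by at most $CK_0(1+K_2)\sqrt s$. Concentration of product measures for the Hamming distance \cite{L} therefore gives $\P[|\Xi(z)|>\eta]\le4e^{-\alpha'n}$ for large $n$. Here $\alpha'\in(0,1)$ does not depend on $z$, $t$ or $\lambda$.

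For small $\lambda$, we can apply (\ref{net}) with $\sigma=\alpha'/2$ to the set $\mathcal C=\{\|z\|\le1,\ \|z\|_1\le C'\lambda\}$, with $C'$ as in (\ref{compr}). A union bound shows that w.o.p.
\[
\sup_{z\in\mathcal C}|\ip{\tilde H_t}{D_tJz}|\ \le\ CK_0\eta\ \le\ \eps/(2T),
\]
the last step by the choice of $\eta$. The supremum never exceeds $2K_0$. By Fubini's theorem and Markov's inequality for the measure of the exceptional times, its integral over $[0,T]$ is at most $\eps$ w.o.p. By (\ref{compr}), $Z_t/\delta\in\mathcal C$. So we may replace $\bar H_t$ by $\mathbf m_t$ in (\ref{small}). By the third bound in (\ref{probe}), the interval $[\tau,T]$ then contributes at most $\eps\delta$, and
\begin{equation}\label{small2}
\Bigl|\int_0^\tau\ip{\mathbf m_t}{D_tJZ_t}\,dt\Bigr|\ \le\ C\eps\delta .
\end{equation}

\emph{Step 4: The mean does contribute.} For $t\le\tau$ we have $\|D_t-D_0\|\le C\|\bar X_t-x\|\le C\sqrt\tau$ w.o.p., and $|\mathbf m_t^i|\le5/\tau$. Replacing $D_t$ by $D_0$ in (\ref{small2}) thus costs at most $C\sqrt\tau\,\delta$. Next,
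\[
\int_0^\tau\ip{\mathbf m_t}{D_0J(Z_t-Z_0)}\,dt\ =\ \int_0^\tau\Bigl\langle J^\top\Bigl(D_0\int_s^\tau\mathbf m_t\,dt\Bigr),\,dZ_s\Bigr\rangle .
\]
The integrand on the right is deterministic and has norm at most $5$, and the drift of $Z$ has norm at most $\ell\delta$. So this expression is at most $C\tau\delta$ in absolute value w.o.p. Finally, let $\phi_*=\min_{[-\rho,\rho]}\phi'>0$. By the choice of signs, (\ref{probe}), (\ref{spread}) and (\ref{compr}),
\[
\int_0^\tau\ip{\mathbf m_t}{D_0JZ_0}\,dt\ \ge\ \phi_*\|1_{\mathcal S}JZ_0\|_1\ \ge\ \phi_*\bigl(\eps_0e^{-\ell}/2-C'\lambda\bigr)\delta .
\]
Comparison with (\ref{small2}) gives $\phi_*\eps_0e^{-\ell}/2\le C(\eps+\sqrt\tau)+C'\lambda$. This is false if we choose first $\tau$ and $\eps$, and then $\lambda$, sufficiently small. \hfill$\Box$

\subsection{Proof of Theorem \ref{thmN}}

\emph{Assertion 1.} We may work on the canonical space of $(X,Y)$. Conditionally on $\mathcal F_j$, the shifted pair is again a co-adapted coupling. Take $t_0\ge T$ in Lemma \ref{lemTyp}, and $\delta\le e^{-\ell t_0}/2$ in Proposition \ref{propEsc}. Put
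\[
\delta_0=\delta e^{-\ell(T+S+2)}/4 .
\]
Call an integer time $j$ \emph{good} if $\|Z_j\|\ge e^{-\ell}\delta/2$. Let $F_j$ be the event that at least one of the following happens.
\begin{enumerate}
\item[(a)] $\|X_j\|\le R_*$, but one of (T1)--(T4) fails at some integer time in $[j+t_0,j+2t_0]$; or the same happens for $Y$.
\item[(b)] The first inequality in (\ref{lower}), with $\eta=\delta_0$, fails on $[j,j+t_0+T+S+1]$.
\item[(c)] The time $j$ is good, $X_j$ satisfies (T1) and (T2), and the event $\Omega_\delta$ shifted by $j$ occurs.
\end{enumerate}
We have shown that $\P[F_j|\mathcal F_j]\le\eps_n$ for an exponentially small $\eps_n$. Moreover, $F_j\in\mathcal F_{j+r}$ for an integer $r$ independent of $n$.

Suppose that none of the events $F_j$, $j\le t$, occurs. By (a) and induction, (T1)--(T4) hold for $X$ and $Y$ at all integer times in $[t_0,t+T]$. By (b) and $\|Z_0\|\ge1$, we have $\|Z\|\ge\delta$ on $[0,t_0]$, so $t_0$ is good. If $j\in[t_0,t]$ is good, then by (c), $\|Z\|$ exceeds $\delta$ at some time in $[j,j+T+S]$. By (b), the next integer time is good, and $\|Z\|\ge\delta_0$ in between. Hence $\|Z_s\|\ge\delta_0$ for all $s\le t$.

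Let $u_m=\P[\bigcap_{j<m}F_j^c]$. Conditioning on $\mathcal F_m$ gives $u_{m+1}\ge u_m-\eps_nu_{(m-r+1)_+}$. For large $n$ we have $(1-2\eps_n)^r\ge1/2$. Induction, as in the proof of the Lov\'asz local lemma, then gives $u_{m+1}\ge(1-2\eps_n)u_m$. This proves (\ref{apart}) for a suitable $\alpha$. It also shows that for integers $t\ge t_0$,
\begin{equation}\label{compact}
\P[(X_t,Y_t)\in\mathcal K]\ge\exp\bigl(-(1+t)e^{-\alpha n}\bigr),\qquad\mathcal K=\{(x,y):\|x\|,\|y\|\le R_*,\ \|x-y\|\ge\delta_0\}.
\end{equation}

\emph{Assertion 2.} Suppose that (\ref{strict}) holds for a lower semicontinuous metric $d$, and fix $x,y$ as in Assertion 1. For $h=2^{-j}$, choose $d$-optimal couplings of $p_h(x',\cdot)$ and $p_h(y',\cdot)$ that depend measurably on $(x',y')$; such a choice exists for non-negative lower semicontinuous costs \cite{Z}. Iterate this coupling from $(x,y)$, and fill in each time step with conditionally independent diffusion bridges. The resulting pair satisfies $\E\,d(X_t,Y_t)\le e^{-ct}d(x,y)$ at integer times. Given the joint past at a time in $h\mathbb N$, the future of each component is distributed as a solution of (\ref{sde}) from its current position.

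The marginal laws on path space do not depend on $h$, so a subsequence converges weakly as $h\to0$. By the Feller property, the statement on conditional laws passes to the limit at dyadic times, and then to all times by continuity. Thus the limit is co-adapted. By lower semicontinuity it still satisfies $\E\,d(X_t,Y_t)\le e^{-ct}d(x,y)$ at integer times. On the compact set $\mathcal K$, the metric $d$ has a positive minimum $d_0$. So (\ref{compact}) gives
\[
d_0\exp\bigl(-(1+t)e^{-\alpha n}\bigr)\ \le\ e^{-ct}d(x,y)
\]
for all large integers $t$. Therefore $c\le e^{-\alpha n}$. \hfill$\Box$

\end{document}
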